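# Estimating the number of communities by averaged modularity in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing estimates the number of communities $K$ of a multi-layer network by maximizing the averaged modularity, and reports success even when $K=1$. Yet a single random graph has partitions of positive modularity. We ask when all such spurious communities disappear, and find two sharp thresholds. For $K=1$ and loop-free layers of density $\rho$ on $n$ nodes, the global maximizer becomes trivial at $4\mathsf P_*^2\,n(1-\rho)/\rho$ layers, where $\mathsf P_*\approx0.7632$ is the Parisi constant. Qing's spectral rule based on the sum of adjacency matrices succeeds with far fewer layers, because it selects eigenvectors from the negative end of the spectrum. For $K\ge2$, under the multi-layer degree-corrected stochastic block model with logarithmic degrees, we give an explicit exponent $\mathcal I$. The maximizer has exactly $K$ communities if $\mathcal I>1/2$, and $n^{1-2\mathcal I+o(1)}$ communities if $\mathcal I<1/2$. For one layer and two symmetric communities, this is half the signal needed for exact recovery. For several layers, the order of $\mathcal I$ is set by the sparsest one.

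**Keywords:** multi-layer networks, number of communities, averaged modularity, sharp threshold, Parisi constant

## 1. Introduction

A multi-layer network records several kinds of relationship among the same nodes. Spectral methods recover communities shared by the layers from an aggregate matrix, such as the sum of the adjacency matrices or the debiased sum of their squares [1, 2]. These methods take the number of communities $K$ as an input. Qing [1] chooses it by maximizing the averaged modularity of Paul and Chen [3], a multi-layer form of the Newman–Girvan modularity [4]. No guarantee is proved for this choice. In Experiment 4 of [1] it is accurate even for $K=1$, and on the EU-Air network it returns a single community.

The theory of modularity mostly concerns one layer. Bickel and Chen [5] and Zhao, Levina and Zhu [6] proved consistency when $K$ is given. Fortunato and Barthélemy [7] showed that modularity can merge true communities, and Guimerà, Sales-Pardo and Amaral [8] observed that it finds communities in pure noise. The latter effect was related to spin glasses in [8, 9]. McDiarmid and Skerman [10] proved that an Erdős–Rényi graph of density $\rho\in[1/n,1/2]$ has maximal modularity of order $(n\rho)^{-1/2}$. Dembo, Montanari and Sen [11] found the Parisi constant in the minimum bisection of sparse random graphs. For several layers, the number of detected communities was studied by simulation in [3].

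These results do not say whether averaging can remove *every* spurious community. This is a delicate event, since a community of two nodes changes the estimate of $K$ while hardly changing the modularity. Our main contributions are as follows:

- For $K=1$, we find the sharp number of layers at which all nontrivial partitions acquire negative modularity. The main step shows that, asymptotically, no unbalanced cut survives longer than the best balanced cut.
- We prove that on loop-free networks the rule of [1] based on the sum of adjacency matrices returns $K=1$ with almost $n$ times fewer layers. This success depends on ordering eigenvalues by magnitude.
- For $K\ge2$, we find the sharp threshold for the maximizer to have exactly $K$ communities, and the growth exponent of their number below it. To our knowledge this is new even for one layer.

Section 2 describes the model and Section 3 the estimators. Section 4 presents the consistency results, and Section 5 concludes. Proofs are in Appendix A.

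*Notation.* We write $[m]=\{1,\dots,m\}$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. Put $P=I-\mathbf 1\mathbf 1'/n$ and $x_S=P\mathbf 1_S$ for $S\subseteq[n]$. For a matrix $M$, put $M(S,T)=\mathbf 1_S'M\mathbf 1_T$. Positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2. The multi-layer degree-corrected stochastic block model (MLDCSBM)

Node $i\in[n]$ has a label $\ell(i)\in[K]$ and a degree parameter $\theta(i)>0$. Layer $l\in[L]$ has a symmetric connectivity matrix $B_l$ and a symmetric adjacency matrix $A_l$. Independently over layers and pairs $i<j$,
$$A_l(i,j)\sim\mathrm{Bernoulli}\big(\theta(i)\theta(j)B_l(\ell(i),\ell(j))\big).$$

The model in [1] allows loops, while many data sets have none, so we treat both cases. We set $\iota=0$ if the diagonal entries are generated independently by the same rule, and $\iota=1$ if they are zero.

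## 3. Estimators

Let $d_l=A_l\mathbf 1$ and $v_l=\mathbf 1'd_l$. Define
$$M_l=\frac{A_l}{v_l}-\frac{d_ld_l'}{v_l^2},\qquad M=\sum_{l\in[L]}M_l,$$
with $M_l=0$ for an empty layer. The averaged modularity of a partition $\mathcal S$ of $[n]$ is
$$Q(\mathcal S)=\frac1L\sum_{S\in\mathcal S}M(S,S).$$
Since $M\mathbf 1=0$, the trivial partition has modularity zero, and $M(S,S)=x_S'Mx_S=M(S^c,S^c)$.

### 3.1. Maximizing over all partitions

Let $\hat K$ be the smallest number of parts of a partition that maximizes $Q$. This estimator describes the criterion itself, whatever algorithm is used to optimize it.

### 3.2. Maximizing over spectral partitions

The algorithm NSoA of [1] takes the $k$ eigenvectors of $A_{\rm sum}=\sum_lA_l$ whose eigenvalues are largest in magnitude. It normalizes the rows of this $n\times k$ matrix and applies $k$-means, which we take to be solved exactly. For a fixed $k_0\ge2$, let $\hat K_{\rm NSoA}$ be the smallest $k\in[k_0]$ whose partition has the largest $Q$.

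## 4. Consistency results

### 4.1. Consistency results for one community

We begin with networks that have no community structure.

**Assumption 1.** $K=1$ and $\theta$ is constant. The edge probability $\rho_l$ of each layer lies in $[\log^2n/n,\,1/2]$.

The number of layers may depend on $n$ arbitrarily. Set
$$V=\sum_{l\in[L]}\frac{1-\rho_l}{\rho_l},\qquad \Lambda=\frac{\iota L+V/n}{\sqrt{nV}},\qquad N=\frac1{\sqrt V}\sum_{l\in[L]}\frac{A_l-\mathbb EA_l}{\rho_l}.$$
The off-diagonal entries of $N$ have variance one. The next lemma shows that $M$ is this noise minus a deterministic penalty. The penalty is negligible in one layer but accumulates over many.

**Lemma 1.** *Under Assumption 1,*
$$n^2V^{-1/2}M=PNP-(1+o(1))\Lambda\sqrt n\,P+E,\qquad \|E\|=o_P(\sqrt n).$$

We must therefore compare the noise with the penalty on cuts of every size. For independent standard normal variables $g_{ij}$, the Parisi constant is
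$$\mathsf P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\sum_{i<j}g_{ij}\sigma_i\sigma_j .$$
The limit exists by [14].

**Lemma 2.** *Let $N$ be symmetric with independent centered entries on and above the diagonal. Suppose the off-diagonal entries have variance one and third absolute moments uniformly $o(\sqrt n)$, and the diagonal entries have bounded variance. For fixed $t\ge0$, in probability,*
$$\frac1n\max_{\sigma\in\{\pm1\}^n}\Big\{\frac{\sigma'PNP\sigma}{\sqrt n}-t\|P\sigma\|^2\Big\}\longrightarrow\max(2\mathsf P_*-t,\,0).$$

Balanced cuts give the lower bound, as in [11]. The difficulty is that unbalanced cuts pay a smaller penalty. We control them by combining Chatterjee's chaos argument [15] with the many-replica concentration method of Subag [16] and Chen, Panchenko and Subag [17].

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If $\liminf\Lambda>2\mathsf P_*$, then w.h.p. every nontrivial partition has $Q<0$. In particular $\hat K=1$.*

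*(b) If $\limsup\Lambda<2\mathsf P_*$, then the best partition into two parts has*
$$Q=\Big(\mathsf P_*-\frac\Lambda2+o_P(1)\Big)\frac{\sqrt{V/n}}L.$$
*In particular $\hat K\ge2$ w.h.p.*

Part (a) applies to every method that compares candidate partitions with the trivial one. For equal densities, solving $\Lambda=2\mathsf P_*$ gives the following form.

**Corollary 1.** *Under Assumption 1 with $\rho_l=\rho$, let*
$$L_*=4\mathsf P_*^2\,\frac{n(1-\rho)}\rho\ \text{ without loops},\qquad L_*=4\mathsf P_*^2\,\frac{n^3\rho}{1-\rho}\ \text{ with loops}.$$
*For fixed $\varepsilon>0$, $\mathbb P(\hat K=1)$ tends to one if $L\ge(1+\varepsilon)L_*$ and to zero if $L\le(1-\varepsilon)L_*$.*

### 4.2. Consistency results for NSoA

The $K=1$ experiment of [1] has $n=200$, $L=20$ and mean edge probability $0.04$. Its degrees are heterogeneous, so Corollary 1 is only indicative, but the loop-free formula gives about $10^4$ layers. The next theorem shows how a spectral rule can succeed so much earlier.

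**Theorem 2.** *Suppose Assumption 1 holds without loops, $\rho_l=\rho$, and $L\rho\ge n^\varepsilon$ for a fixed $\varepsilon>0$. Then $\hat K_{\rm NSoA}=1$ w.h.p. If also $L\rho=o(n)$, and NSoA is modified to use the algebraically largest eigenvalues, then the resulting estimate is at least $2$ w.h.p.*

The zero diagonal shifts the noise spectrum of $A_{\rm sum}$ to the left. NSoA then uses the most negative eigenvalues and proposes only partitions of negative modularity, even when partitions of positive modularity exist.

### 4.3. Consistency results for several communities

For $K\ge2$, the transition already occurs with a fixed number of layers and logarithmic degrees.

**Assumption 2.** The integers $K\ge2$ and $L\ge1$ are fixed, as are the matrices $B_l$, whose entries are positive. We have $\theta(i)=\vartheta_i\sqrt{\log n/n}$, and the pairs $(\ell(i),\vartheta_i)$ are i.i.d. from a fixed law. Every label has positive probability, and $\vartheta_i$ has compact support in $(0,\infty)$.

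Let $\underline\vartheta_a$ be the minimum of the support of $\vartheta_i$ given $\ell(i)=a$. Define
$$\mu_c=\mathbb E[\vartheta_i1\{\ell(i)=c\}],\qquad \lambda_l(a,c)=B_l(a,c)\mu_c,\qquad \nu_l=\mu'B_l\mu,\qquad \gamma_l(c)=\frac{\mu_c(B_l\mu)_c}{\nu_l}.$$
Thus $\gamma_l(c)$ is the limiting share of community $c$ in the total degree of layer $l$. The population modularity matrix is
$$\mathcal M(a,b)=\sum_{l\in[L]}\Big(\frac{\mu_aB_l(a,b)\mu_b}{\nu_l}-\gamma_l(a)\gamma_l(b)\Big).$$

**Assumption 3.** $\mathcal M(a,b)<0$ for all $a\ne b$.

This is the multi-layer form of the condition in [6]. The rows of $\mathcal M$ sum to zero, so it implies $\mathcal M(a,a)>0$. If some $\mathcal M(a,b)$ with $a\ne b$ is positive, merging $a$ and $b$ increases $Q$ by a constant, and no maximizer is close to the truth.

Let $z_{lc}=(e_c-\gamma_l)/\nu_l\in\mathbb R^K$, where $e_c$ is a standard basis vector. Define
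$$\mathcal I_a=\max_{t\in\mathbb R^K}\sum_{l,c}\lambda_l(a,c)\big(1-e^{t'z_{lc}}\big),\qquad \mathcal I=\min_{a\in[K]}\underline\vartheta_a\mathcal I_a. \tag{1}$$
Roughly, $n^{-\vartheta_i\mathcal I_a}$ is the probability that a node of community $a$ is attracted to none of the $K$ communities.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold, with or without loops. W.h.p., every maximizer of $Q$ has $K$ parts that agree with the true communities outside a set of at most $n^{1-c}$ nodes. Moreover:*

*(a) if $\mathcal I>1/2$, then $\hat K=K$ w.h.p.;*

*(b) if $\mathcal I<1/2$, then $\hat K=n^{1-2\mathcal I+o_P(1)}$.*

The value $1/2$ appears because the cheapest spurious community consists of two adjacent nodes of this kind.

**Corollary 2.** *Let the labels be uniform and $\vartheta_i=1$. Let every $B_l$ have diagonal entries $\alpha$ and off-diagonal entries $\beta$, with $\alpha>\beta>0$. Then Theorem 3 holds with*
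$$\mathcal I=L\Big(\frac{\alpha+(K-1)\beta}K-(\alpha\beta^{K-1})^{1/K}\Big).$$

**Remark 1** (Comparison with exact recovery). For $L=1$ and $K=2$, the threshold is $(\sqrt\alpha-\sqrt\beta)^2=1$. The threshold for exact recovery is $(\sqrt\alpha-\sqrt\beta)^2=2$ [12, 13]. At $(\alpha,\beta)=(5,1)$, modularity returns exactly two communities although no method labels every node correctly. At $(3,1)$, it labels almost every node correctly but returns about $n^{0.46}$ communities.

The last result describes layers of unequal density.

**Corollary 3.** *Fix $\tilde B_1,\dots,\tilde B_L$ satisfying Assumptions 2 and 3, and let $B_l=s_l\tilde B_l$ with $s_l>0$. Both assumptions still hold, and*
$$c\min_ls_l\le\mathcal I\le C\min_ls_l,$$
*where $c$ and $C$ do not depend on $s_1,\dots,s_L$.*

Hence one sufficiently sparse layer makes $\hat K$ polynomially large, however dense the others are. This happens even if all the $\tilde B_l$ are equal. The cause is the weight $1/v_l$, which magnifies the few edges of the sparse layer.

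## 5. Conclusion

We have found sharp thresholds for the averaged modularity to select the right number of communities. With one community, the criterion needs a very large number of layers, and the much earlier success of NSoA comes from its choice of eigenvectors. With several communities, it can select $K$ correctly below the exact recovery threshold, but it is limited by its sparsest layer.

Several questions remain. First, Theorem 1 assumes constant degree parameters and Theorem 3 assumes a fixed number of layers, and neither covers its critical case. Second, we do not claim that the condition in Theorem 2 is sharp. Comparing the diagonal shift with the fluctuations of the extreme eigenvalues suggests a transition at $L\rho\asymp n^{-1/3}$, which we have not proved. Finally, we have not analyzed candidates built from the debiased sum of squares when $L<L_*$.

## Appendix A. Proofs

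### A.1. Proof of Lemma 1

Fix a layer and omit its index. Since $M_l=PM_lP$ and $P(\mathbb EA)P=-\iota\rho P$,
$$R:=n^2M_l-\frac{P(A-\mathbb EA)P}\rho=-\iota P+\Big(\frac{n^2}v-\frac1\rho\Big)PAP-\frac{n^2}{v^2}Pdd'P.$$
The event $v<n^2\rho/2$ has probability at most $e^{-cn}$, and $\|R\|_F\le n^C$ always. We may therefore discard this event in the following moment bounds.

Rosenthal's inequality gives, in each fixed $L^q$ norm,
$$v-n^2\rho=O(n\sqrt\rho),\qquad \frac{n^2}v-\frac1\rho=O(n^{-1}\rho^{-3/2}),\qquad \|Pd\|^2=O(n^2\rho).$$
Together with $\|PAP\|_F^2\le v$, these imply
$$\mathbb E\|R-\mathbb ER\|_F^2\le\mathbb E\|R+\iota P\|_F^2\le C\rho^{-2}.$$

The matrix $\mathbb ER$ is invariant under node permutations and annihilates $\mathbf 1$. Hence $\mathbb ER=-bP$, and taking traces gives
$$b=\iota-\frac1{n-1}\mathbb E\Big[\Big(\frac{n^2}v-\frac1\rho\Big)Y\Big]+\frac{n^2}{n-1}\mathbb E\frac{\|Pd\|^2}{v^2},\qquad Y=\operatorname{tr}A-\frac vn.$$
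Since $\mathbb E\|Pd\|^2=(1+o(1))n^2\rho(1-\rho)$, the last term is $(1+o(1))(1-\rho)/(n\rho)$.

With loops, $Y$ is centered with variance $O(n\rho)$, so the middle term is $O(n^{-3/2}\rho^{-1})$. Without loops, $Y=-v/n$ and the middle term is $o(1)$. In both cases, uniformly over layers,
$$b=(1+o(1))\Big(\iota+\frac{1-\rho}{n\rho}\Big).$$

Now sum over layers and set $E=V^{-1/2}\sum_l(R_l-\mathbb ER_l)$. Independence gives
$$\mathbb E\|E\|_F^2\le\frac CV\sum_l\rho_l^{-2}\le\frac C{\rho_{\min}}=o(n),$$
where $\rho_{\min}=\min_l\rho_l$. ∎

### A.2. Proof of Lemma 2

Let $G$ be a GOE matrix, with variance $1$ off the diagonal and $2$ on it. The moments of $\|G\|/\sqrt n$ are bounded. The field $H(x)=x'Gx/\sqrt n$ has covariance
$$\xi(x,y)=\frac{2(x'y)^2}n\ge0,$$
and $H^*=\max_\sigma H(\sigma)$ satisfies $H^*/n\to2\mathsf P_*$ in probability.

For each possible value $m$ of $\mathbf 1'\sigma/n$, let
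$$\mathcal X_m=\{\sigma-m\mathbf 1:\ \sigma\in\{\pm1\}^n,\ \mathbf 1'\sigma=mn\}.$$
Its elements have squared norm $(1-m^2)n$. We first prove that, uniformly in $m$,
$$\mathbb E\max_{\mathcal X_m}H\le2\mathsf P_*(1-m^2)n+o(n). \tag{2}$$

*Step 1: perturbing $G$ makes samples nearly orthogonal.* Fix $\beta\ge1$. The Gibbs measure of $G$ on $\mathcal X_m$ has weights proportional to $e^{\beta H(x)}$. Take two GOE matrices with correlation $r$. Draw $x,\tilde x$ from the Gibbs measure of the first and $y,\tilde y$ from that of the second, all conditionally independently. Write $\mathbb E_r$ for the total expectation and $\xi=\xi(x,y)$.

For nonnegative nondecreasing $f$, Gaussian integration by parts gives
$$\frac d{dr}\mathbb E_rf(\xi)=\beta^2\,\mathbb E_r\Big[f(\xi)\big(\xi-\xi(x,\tilde y)-\xi(\tilde x,y)+\xi(\tilde x,\tilde y)\big)\Big]\le2\beta^2\,\mathbb E_r[\xi f(\xi)].$$
For the inequality, drop the two negative terms and apply Chebyshev's association inequality to the conditionally i.i.d. variables $\xi$ and $\xi(\tilde x,\tilde y)$.

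Put $r_0=1/(100\beta^2)$. It follows that $\mathbb E_r[\xi e^{2\beta^2(r_0-r)\xi}]$ is nonincreasing on $[0,r_0]$. At $r=0$, permutation symmetry makes $x$ and $y$ independent and uniform on $\mathcal X_m$. Then $x'y/4$ is a centered hypergeometric variable, and Hoeffding's inequality gives $\mathbb P(\xi\ge u)\le2e^{-u/16}$. Thus $\psi(r)=\mathbb E_r\xi$ satisfies $\psi(r_0)\le C$.

Expanding the Gibbs averages of $x_ix_j$ in Hermite polynomials shows that $\psi$ is a power series with nonnegative coefficients. Also $\psi(1)\le2n$. Hence $\psi(r)\le Cr_0^{-D}+2nr^D$ for every positive integer $D$, and
$$\psi(r)=o(n)\quad\text{for each fixed }r<1. \tag{3}$$

*Step 2: averaging nearly orthogonal points.* Fix $k\ge2$ and $r<1$. Let $\mathcal T$ consist of the tuples $(x^1,\dots,x^k)\in\mathcal X_m^k$ whose pairwise inner products have absolute value at most $n/k$. Define
$$\Phi(G)=\max_{\mathcal T}\frac1k\sum_{j=1}^k\big[H(m\mathbf 1+x^j)-H(m\mathbf 1)\big].$$

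Let $G^j=\sqrt r\,G+\sqrt{1-r}\,\tilde G^j$ for independent GOE matrices $\tilde G^j$, and draw $x^j$ from the Gibbs measure of $G^j$. By (3), this tuple lies in $\mathcal T$ w.h.p. We use three bounds:

- The expected energy of $x^j$ under $G^j$ is at least $\mathbb E\max_{\mathcal X_m}H-(n\log2)/\beta$.
- Replacing $G^j$ by $G$ costs at most $\sqrt n\,\mathbb E\|G-G^j\|\le Cn\sqrt{1-r}$.
- On $\mathcal T$, the average $\bar x$ of the tuple has $\|\bar x\|^2\le2n/k$. The cross term $2m\mathbf 1'G\bar x/\sqrt n$ therefore has size at most $C\|G\|\sqrt{n/k}$.

All the energies under $G$ are $O(\sqrt n\|G\|)$, so the event that the tuple is outside $\mathcal T$ contributes $o(n)$. We obtain
$$\mathbb E\Phi\ge\mathbb E\max_{\mathcal X_m}H-Cn\big(\beta^{-1}+\sqrt{1-r}+k^{-1/2}\big)-o(n). \tag{4}$$

*Step 3: centering at the ground state.* For $x,y\in\mathcal X_m$, the corresponding brackets in $\Phi$ have covariance
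$$\frac2n\big[(m^2n+x'y)^2-m^4n^2\big]\le6|x'y|.$$
Each average in $\Phi$ thus has variance at most $12n/k$. Gaussian concentration gives
$$\mathbb P\big(\Phi\le\mathbb E\Phi-5n/\sqrt k\big)\le e^{-n}.$$

For $\sigma\in\{\pm1\}^n$, the matrix $G_\sigma=\operatorname{diag}(\sigma)\,G\operatorname{diag}(\sigma)$ is again GOE. By a union bound, w.h.p. $\Phi(G_\sigma)\ge\mathbb E\Phi-5n/\sqrt k$ for all $2^n$ choices of $\sigma$.

Choose $\sigma$ with $H(\sigma)=H^*$. Under $G_\sigma$, every sign vector has energy at most $H^*$, and $m\mathbf 1$ has energy $m^2H^*$. Therefore
$$\Phi(G_\sigma)\le(1-m^2)H^*.$$
Combine this with (4). Letting $n\to\infty$, and then $\beta,k\to\infty$ and $r\to1$, proves (2).

*Step 4: the limit.* Gaussian concentration and a union bound over the $n+1$ values of $m$ turn (2) into
$$H(P\sigma)\le2\mathsf P_*\|P\sigma\|^2+o_P(n)\quad\text{uniformly in }\sigma.$$
This is the upper bound of the lemma for $G$. For the lower bound, $\sigma=\mathbf 1$ gives zero. A maximizer $\sigma^*$ of $H$, taken with a random global sign, is uniform on the cube. Hence $\|P\sigma^*-\sigma^*\|=O_P(1)$, and $\sigma^*$ gives $2\mathsf P_*-t+o_P(1)$.

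We pass to $N$ by Lindeberg's method, as in [18]. The diagonal contributes $O_P(n^{-1/2})$ and can be ignored. Replace the normalized maximum by
$$F=\frac1{\beta n}\log\sum_\sigma\exp\Big(\beta\Big\{\frac{\sigma'PNP\sigma}{\sqrt n}-t\|P\sigma\|^2\Big\}\Big),$$
at a cost of at most $(\log2)/\beta$. Since $\|P\sigma\|_\infty\le2$, the $j$-th derivative of $F$ in one entry is $O_\beta(n^{-1-j/2})$ for $j\le3$. For a test function $\varphi$ with three bounded derivatives, replacing the entries one at a time changes $\mathbb E\varphi(F)$ by at most $n^2\cdot O_\beta(n^{-5/2})\cdot o(\sqrt n)=o(1)$. Finally let $\beta\to\infty$. ∎

### A.3. Proof of Theorem 1

We have $V\ge1/(2\rho_{\min})$, so Rosenthal's inequality gives
$$\mathbb E|N(i,j)|^3\le C\Big(1+\frac1{\rho_{\min}\sqrt V}\Big)=o(\sqrt n).$$
Thus Lemma 2 applies. The partition defined by a sign vector $\sigma$ has $Q=\sigma'M\sigma/(2L)$. Part (b) follows from Lemmas 1 and 2 by passing to subsequences on which $\Lambda$ converges.

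For (a), Lemma 1 and complementation show that it suffices to prove
$$x_S'Nx_S\le(2\mathsf P_*+o_P(1))\sqrt n\,\|x_S\|^2\quad\text{uniformly for }1\le|S|\le n/2. \tag{5}$$
For $|S|\ge\delta n$ with $\delta>0$ fixed, this is Lemma 2 with $t=2\mathsf P_*$.

Now let $s=|S|<\delta n$. The variable $x_S'Nx_S$ has variance at most $2\|x_S\|^4$. It is a sum of independent centered terms bounded by $2/(\rho_{\min}\sqrt V)$. Since $L\le V$ and $\Lambda\ge c$, we have $V\ge cn$. Bernstein's inequality and $\|x_S\|^2\ge s/2$ give
$$\mathbb P\big(x_S'Nx_S>\mathsf P_*\sqrt n\|x_S\|^2\big)\le e^{-cn}+e^{-cs\log^2n}.$$
For small $\delta$, the sum of these bounds over all such $S$ tends to zero. This proves (5). ∎

### A.4. Proof of Theorem 2

Fix $2\le k\le k_0$ and put $r=k-1$. Up to a positive factor,
$$A_{\rm sum}=N+\tau(\mathbf 1\mathbf 1'-I),\qquad \tau=\sqrt{L\rho/(1-\rho)}\ge n^{\varepsilon/2}.$$

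*Step 1: the selected eigenvectors.* We use the following consequence of eigenvalue rigidity [20]. Consider a symmetric matrix with independent centered entries of variance one and uniformly subexponential tails. For fixed $j$, its $j$-th largest and $j$-th smallest eigenvalues are $\pm2\sqrt n+o_P(1)$. Adding a standard normal diagonal to $N$ shows that the same holds for $N$, with error $O_P(\log n)$.

The top eigenvalue of $N+\tau\mathbf 1\mathbf 1'$ is $(1+o_P(1))\tau n$, and its unit eigenvector is within $o_P(1)$ of $\mathbf 1/\sqrt n$. By interlacing, the next $r$ eigenvalues and the bottom $r$ eigenvalues are $\pm2\sqrt n+O_P(\log n)$. The shift by $-\tau$ exceeds this error. So w.h.p. NSoA selects the top eigenvector and the bottom $r$ eigenvectors.

Let $z$ be one of the latter, scaled to have norm $\sqrt n$. Multiplying its eigenvalue equation by $\mathbf 1'$ gives $\mathbf 1'z=O_P(\sqrt n/\tau)$. Hence $z'Nz=-(2+o_P(1))n^{3/2}$.

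*Step 2: a small random subspace.* Since $L\rho\to\infty$, quantile coupling gives a GOE matrix $G$ with $\mathbb E|N(i,j)-G(i,j)|^4\to0$ for $i\ne j$. By Latała's inequality [19], a matrix with independent centered entries whose fourth moments are at most $\eta^4$ has expected norm at most $C\eta\sqrt n$. Applied to the upper triangle, it gives $\|N-G\|=o_P(\sqrt n)$.

Thus each $z$ nearly minimizes the Rayleigh quotient of $G$. By the semicircle law, there is a deterministic $d=o(n)$ such that each $z$ is within $o_P(\sqrt n)$ of the span $\mathcal V$ of the bottom $d$ eigenvectors of $G$. The selected eigenvectors, scaled by $\sqrt n$, are therefore within $o_P(\sqrt n)$ of the columns of $[\mathbf 1,Z]$, where $Z'Z=nI_r$ and the columns of $Z$ lie in $\mathcal V$.

The eigenvector matrix of $G$ is Haar distributed and independent of the eigenvalues. Orthonormal $r$-frames in $\mathbb R^d$ have nets of size $e^{o(n)}$ at any fixed precision. For a fixed frame, the average of a bounded Lipschitz function over the rows of $Z$ has deviation probability $e^{-cn}$, by concentration on the orthogonal group. Hence the empirical law of the rows converges to that of $\zeta\sim\mathcal N(0,I_r)$, uniformly over all such $Z$. The points clustered by NSoA then have the limiting law of
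$$Y=(1,\zeta)/R,\qquad R=\sqrt{1+\|\zeta\|^2}.$$

Each cluster is cut out by $r$ half-spaces, and the law of $Y$ gives uniformly small mass to thin slabs. Round the frame and the half-spaces to nets. For any fixed $\eta>0$, every cluster is then within $\eta n$ nodes of one of $e^{o(n)}$ sets determined by the bottom $d$ eigenvectors.

Condition on these eigenvectors and on all eigenvalues. The restriction of $G$ to $\mathcal V^\perp$ is uniformly rotated and has average eigenvalue $o_P(\sqrt n)$. Concentration on the sphere and a union bound, followed by $\eta\to0$, give for every cluster $S$
$$x_S'Gx_S=-2\sqrt n\,\|\mathrm{proj}_{\mathcal V}x_S\|^2+o_P(n^{3/2})\le-\frac2{\sqrt n}\|Z'x_S\|^2+o_P(n^{3/2}). \tag{6}$$

*Step 3: the clusters are correlated with $Z$.* We claim that $\sum_S\|Z'x_S\|^2\ge cn^2$ w.h.p. Otherwise, compactness and continuity of the $k$-means cost give optimal centers $(a_j,b_j)\in\mathbb R\times\mathbb R^r$ for the law of $Y$ such that
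$$\mathbb E[\zeta\,1\{j(\zeta)=j\}]=0\quad\text{for all }j,$$
where $j(\zeta)$ indexes the nearest center. Optimal centers for this nonatomic law are distinct and are the means of their cells.

Adding the nearest-center inequalities at $\zeta$ and $-\zeta$ gives
$$(b_{j(\zeta)}-b_{j(-\zeta)})'\zeta\ge0,$$
with strict inequality almost surely when the two indices differ. The expectation of the left side is zero. So every cell is symmetric under $\zeta\mapsto-\zeta$, and every $b_j$ vanishes.

The between-cluster variance is then at most $\operatorname{Var}(1/R)$. The Gaussian Poincaré inequality for even functions bounds this by $\frac12\mathbb E[\|\zeta\|^2/R^6]$. This is at most $2/27$ for every $r$, and at most $1/(2(r-2)(r-4))$ for $r\ge7$.

On the other hand, splitting by the sign of $\zeta_1$ gives between-cluster variance
$$\Big(\mathbb E\frac{|\zeta_1|}R\Big)^2\ge\frac2{\pi(r+2)},$$
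by Jensen's inequality under the law weighted by $|\zeta_1|$. This exceeds the first bound for $r\le6$ and the second for $r\ge7$. That contradicts optimality and proves the claim.

By (6) and Lemma 1, the partition has $Q<0$ w.h.p. This holds for each $k\in\{2,\dots,k_0\}$, so $\hat K_{\rm NSoA}=1$.

For the modified algorithm, the same argument at the upper end of the spectrum gives $\sum_Sx_S'Gx_S\ge cn^{3/2}$. If $L\rho=o(n)$, then $\Lambda\to0$, and Lemma 1 gives $Q>0$. ∎

### A.5. Proof of Theorem 3

The objective in (1) is unchanged when a constant is added to all coordinates of $t$. For nonconstant $t$, some $t'z_{lc}$ is positive in every layer. The maximum is therefore attained, say at $t_a$.

Condition on the labels and degree parameters. We may assume that the communities $\mathcal C_c$ satisfy $\sum_{i\in\mathcal C_c}\vartheta_i=\mu_cn+O(n^{0.6})$. Put $W=(n\log n)M$ and
$$X_i=\sum_{l,c}A_l(i,\mathcal C_c)\,z_{lc}.$$
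The coordinates of $X_i$ sum to zero, and
$$\mathbb EX_i(c)=\big(\vartheta_i\mathcal M(\ell(i),c)/\mu_{\ell(i)}+o(1)\big)\log n.$$

Fix a small $\eta>0$. Call $i$ *strong* if $X_i(\ell(i))\ge\eta\log n$ and all other coordinates of $X_i$ are nonpositive. Otherwise call it *weak*. By Assumption 3 and Chernoff's bound, $i$ is weak with probability at most $n^{-\kappa}$ for some $\kappa>0$. This remains true if a bounded number of its adjacency entries are changed arbitrarily.

The following properties hold w.h.p.

1. All degrees are $O(\log n)$, and $\sum_{i\in\mathcal C_c}d_l(i)=(\nu_l\gamma_l(c)+O(n^{-1/3}))\,n\log n$.
2. $|x'(A_l-\mathbb EA_l)y|\le Cn\sqrt{\log n}$ for all sign vectors $x,y$.
3. For each fixed $\eta'>0$ there is $\delta>0$ such that every nonempty set of $s\le\delta n$ nodes spans fewer than $\eta's\log n$ edges over all layers.
4. There are at most $n^{1-\kappa/2}$ weak nodes, and every node has $O(1)$ weak neighbors.

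The first two follow from Bernstein's inequality and union bounds. For the third, the failure probability is at most $\sum_{s\le\delta n}(en/s)^s(Cs/(\eta'n))^{\eta's\log n}=o(1)$. The count in the fourth follows from Markov's inequality. Finally, the rows of a bounded set of nodes are independent once the pairs inside that set are ignored. So the expected number of nodes with $J$ weak neighbors is at most $n(C\log n)^Jn^{-\kappa J}$, which vanishes for fixed $J>1/\kappa$.

*Step 1: every maximizer is close to the truth.* Define
$$\bar W(i,j)=\frac{\log n}n\,\frac{\vartheta_i\vartheta_j\,\mathcal M(\ell(i),\ell(j))}{\mu_{\ell(i)}\mu_{\ell(j)}}.$$
Properties 1 and 2 give $x'(W-\bar W)x=o(n\log n)$ uniformly over sign vectors. Assigning independent random signs to the parts of a partition shows that
$$\sum_{S\in\mathcal S}(W-\bar W)(S,S)=o(n\log n)$$
uniformly over all partitions.

The entries of $\bar W$ are at least $c\log n/n$ within communities and at most $-c\log n/n$ between them. A maximizer therefore disagrees with the true partition on $o(n^2)$ pairs. It has distinct *main parts* $S_1,\dots,S_K$ such that
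$$\mathcal U=\{i:i\notin S_{\ell(i)}\}$$
has size $o(n)$. We call its other parts *extra*. They are contained in $\mathcal U$.

*Step 2: every strong node is correctly placed.* Property 1 gives
$$W(i,S_c\setminus\{i\})=X_i(c)+O\big(A_{\rm sum}(i,\mathcal U\cup\{i\})\big)+O\big((|\mathcal U|/n+n^{-1/3})\log n\big). \tag{7}$$
For an extra part $S$, we also have $W(i,S\setminus\{i\})\le CA_{\rm sum}(i,\mathcal U)$. Moving one node cannot increase $Q$, so
$$W(i,S\setminus\{i\})\ge W(i,\tilde S)\quad\text{whenever }i\in S\text{ and }\tilde S\text{ is another part}. \tag{8}$$

By (7) and (8), a strong node in $\mathcal U$ has at least $c\log n$ edges into $\mathcal U$. All but $O(1)$ of them lead to strong nodes. Property 3, applied to the strong nodes of $\mathcal U$, shows that there are none. Hence $|\mathcal U|\le n^{1-\kappa/2}$, which proves the first assertion. Both error terms in (7) are now $O(1)$.

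*Step 3: upper bound on $\hat K$.* Let $i$ lie in an extra part. By (7) and (8), every coordinate of $X_i$ is at most $C$. The coordinates sum to zero, so $\|X_i\|_\infty\le C_1$ for a constant $C_1$. Call a node with this property *neutral*.

Take a maximizer with the fewest parts. Any two of its parts satisfy $W(S,\tilde S)<0$, since otherwise they could be merged. As $W\mathbf 1=0$, every part has $W(S,S)>0$ and thus contains an edge or a loop. Consequently $\hat K-K$ is at most the number of edges and loops whose endpoints are neutral.

For $i\in\mathcal C_a$, Markov's inequality gives
$$\mathbb P(\|X_i\|_\infty\le C)\le C'\,\mathbb Ee^{t_a'X_i}\le n^{-\vartheta_i\mathcal I_a+o(1)}.$$
Removing the pair $\{i,j\}$ changes $X_i$ and $X_j$ by $O(1)$, and makes them independent of each other and of that pair. The expected number of edges between neutral nodes is therefore at most $n^{1-2\mathcal I+o(1)}$. Similarly, the expected number of loops at neutral nodes is at most $n^{-\mathcal I+o(1)}$. This proves (a) and the upper bound in (b).

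*Step 4: lower bound on $\hat K$.* Suppose $\mathcal I<1/2$, and let $a$ attain the minimum in (1). Set $x_{lc}=\lambda_l(a,c)e^{t_a'z_{lc}}$. Stationarity at $t_a$ gives
$$\sum_{l,c}x_{lc}z_{lc}=0,\qquad \sum_{l,c}\Big(x_{lc}\log\frac{x_{lc}}{\lambda_l(a,c)}-x_{lc}+\lambda_l(a,c)\Big)=\mathcal I_a. \tag{9}$$

A linear flow on a torus returns to any neighborhood of its starting point with bounded gaps. Apply this to $s\mapsto(sx_{lc})_{l,c}$ modulo $\mathbb Z^{LK}$. We obtain integers $k_{lc}=\underline\vartheta_ax_{lc}\log n+O(1)$ such that $h=\sum_{l,c}k_{lc}z_{lc}$ satisfies
$$\|h\|_\infty\le\frac{\min_c\gamma_1(c)}{2\nu_1}.$$

Fix a small $\varepsilon>0$. Choose $T\subset\mathcal C_a$ of size $\lfloor n/\log^2n\rfloor$ on which $\vartheta_i\le\underline\vartheta_a+\varepsilon$. Call $i\in T$ *flat* if $A_l(i,\mathcal C_c\setminus T)=k_{lc}$ for all $l,c$. These events are independent of each other and of the edges inside $T$.

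Consider a sum of independent Bernoulli variables with parameters $O(\log n/n)$ and mean $m\asymp\log n$. It equals a given $k=O(\log n)$ with probability $(1+o(1))e^{-m}m^k/k!$. By (9) and Stirling's formula, each node of $T$ is flat with probability at least $n^{-\mathcal I-C\varepsilon}$.

Let $F$ be the number of flat nodes, and $F_2$ the number of layer-1 edges between distinct flat nodes. Then
$$\mathbb EF_2\asymp(\mathbb EF)^2\frac{\log n}n\ge n^{1-2\mathcal I-C\varepsilon}\to\infty.$$
Chernoff's bound, applied first to $F$ and then conditionally to $F_2$, gives $F_2\ge c\,\mathbb EF_2$ w.h.p.

Call such an edge *clean* if its endpoints have no other edge or loop inside $T$ in any layer, and all their neighbors outside $T$ are strong. Conditionally on the edge and on flatness, the first requirement fails with probability $O(1/\log n)$. The second fails with probability $O(n^{-\kappa}\log n)$. By Markov's inequality, w.h.p. there are at least $c\,\mathbb EF_2$ clean edges. They are vertex-disjoint.

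Let $\{i,j\}$ be clean and consider any maximizer. All other neighbors of $i$ are correctly placed by Step 2. Hence
$$W(i,S_c\setminus\{i,j\})=h(c)-\frac{\gamma_1(c)}{\nu_1}+o(1)<0,$$
where the second term is the contribution of the edge $\{i,j\}$ to the degree of $i$.

For an extra part $S$, node $i$ has no edge to $S\setminus\{i,j\}$, so $W(i,S\setminus\{i,j\})\le0$. This inequality is strict if $S$ meets another clean edge, whose endpoints also have positive degree in layer 1. The same statements hold for $j$, and $W(i,j)>0$.

Making $\{i,j\}$ a separate part therefore increases $Q$, unless $i$ lies in an extra part that meets no other clean edge. So $\hat K-K$ is at least the number of clean edges. Letting $\varepsilon\to0$ completes the proof of (b). ∎

### A.6. Proofs of Corollaries 2 and 3

In Corollary 2, $\gamma_l(c)=1/K$, and Assumption 3 is equivalent to $\alpha>\beta$. Formula (1) becomes
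$$\mathcal I_a=\max_{\sum_cu_c=0}\frac LK\sum_cB_1(a,c)(1-e^{u_c}).$$
The inequality between arithmetic and geometric means gives the stated value.

In Corollary 3, scaling leaves $\gamma_l$ and $\mathcal M$ unchanged, and
$$\mathcal I_a=\max_t\sum_{l,c}\tilde\lambda_l(a,c)\,s_l\big(1-e^{t'\tilde z_{lc}/s_l}\big).$$
The function $s\mapsto s(1-e^{y/s})$ is nondecreasing and tends to $-y$. Suppose $s_1=\min_ls_l$. Replacing every $s_l$ by $s_1$ gives $\mathcal I_a\ge s_1\tilde{\mathcal I}_a$. Here $\tilde{\mathcal I}_a>0$, because the objective has nonzero gradient at $t=0$.

Letting $s_l\to\infty$ for $l\ge2$ and writing $t=s_1u$ gives
$$\mathcal I_a\le s_1\max_u\Big\{\sum_c\tilde\lambda_1(a,c)\big(1-e^{u'\tilde z_{1c}}\big)-\sum_{l\ge2}\sum_c\tilde\lambda_l(a,c)\,u'\tilde z_{lc}\Big\}.$$
This maximum is finite, since the exponential term dominates in every nonconstant direction. ∎
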